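# One More Source Than Features: Minimax Transfer Learning for Nonparametric Regression with Dissimilar Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian nonparametric regression in which $m$ sources and a target are unknown functions of the same $k$ unknown Hölder features. The source links are smooth and need not be invertible. The target link is any function of Hölder smoothness at least one, so the target may be orthogonal to every source. Each source sample is at least as large as the target sample. Similarity is replaced by a general position condition, which every feature map satisfies for almost every choice of source links. Under this condition, $k+1$ sources give the same minimax rate as noisy observation of the features themselves, with no logarithmic loss. Fewer than $k$ sources do not improve the target-only rate. For exactly $k$ sources whose joint link has a fold, we determine the minimax rate up to logarithmic factors. It contains a new term, which persists with unlimited source data precisely when the feature smoothness is at most one. The estimators use the smoothness parameters and $k$, and are not computationally efficient.

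## 1 Introduction

### 1.1 Problem setup

Most guarantees for transfer learning require a source to resemble the target. Lin and Li (2023) asked whether this is necessary. They adjusted an estimated source function to the form $f(\widehat r^P(x),x)$ and studied its asymptotic efficiency. They left open which kind of knowledge can be transferred without similarity.

One of their motivations is Stein's paradox, in which the prices of apples and oranges help to estimate the price of wine. Suppose that such quantities respond, each in its own way, to the same few hidden features of the covariates. Their regression functions may then look unrelated, although all of them carry information about the features. This leads to the following question.

- *How many functions of $k$ hidden features must be sampled before any other function of these features can be learned as quickly as if the features had been sampled directly? What can be gained from fewer?*

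The difficulty is that a nonlinear source loses information. The source $h^2$ does not reveal the sign of $h$. Even a generic map from $\mathbb R^k$ to $\mathbb R^{k+1}$ can have self-intersections and, for $k\ge2$, singular points.

### 1.2 Notion and contribution

*a) General position.* We require only that the features rarely take values at which the sources are degenerate. This holds for almost every choice of source links, and it does not involve the target link.

*b) Source-generated weights.* The source data assign weights to candidate feature maps. The target data estimate the target link and settle the ambiguities that the sources leave.

*c) Minimax rates.* Let the features be $\alpha$-Hölder on $[0,1]^d$, the source links smooth, and the target link $\beta$-Hölder with $\beta\ge1$. Each source has $n^P$ observations and the target has $n^Q\le n^P$. Put
$$
a=(n^Q)^{-\frac{\alpha}{2\alpha+d}},\quad 
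\epsilon=(n^Q)^{-\frac{\beta}{2\beta+k}},\quad 
\delta=(n^P)^{-\frac{\alpha}{2\alpha+d}},\quad 
\tau=(n^P)^{-\frac{\alpha}{4\alpha+d}},
$$
$$
\Delta=a^2\sqrt{n^Q/n^P}+a^3\min(1,\tau/a)^{(1-1/\alpha)_+}.
$$
Under conditions C1–C3 below, with sufficiently large class constants, the minimax squared $L_2$ risks for almost every choice of source links are as follows.

| Number of sources | Minimax rate |
|---|---|
| $m<k$ | $\epsilon^2+a^2$, the target-only rate |
| $m=k$, link with a fold | $\epsilon^2+\delta^2+\Delta$, up to logarithmic factors |
| $m\ge k+1$ | $\epsilon^2+\delta^2$ |

We call $\epsilon^2+\delta^2$ the *oracle rate*. It is the rate obtained when the source regression functions are the features themselves.

### 1.3 Review of related work

Minimax theory for nonparametric transfer usually specifies a relation between source and target. Cai and Pu (2024) bound their discrepancy. Halconruy, Bobbia and Lejamtel (2026) let the target be a simple transformation of the source on each cell of a partition. Xiang, Zhou and Yang (2026) use a known operator. In our model the target need not be a function of the sources, even locally.

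Shared representations are studied by Maurer, Pontil and Romera-Paredes (2016), among others. Du et al. (2021) treat linear links, and Cai, Chakraborty and Kpotufe (2026) obtain sharp rates for a shared linear subspace. For general links, Tripuraneni, Jordan and Jin (2020) assume *task diversity*, an inequality that bounds the target excess risk of every representation by its source excess risk. Xu and Tewari (2021) ask how many nonlinear sources this requires, and exhibit a class of links for which the number is exponential in $k$. Our result does not use task diversity.

The number $k+1$ is known in embedding theory. Generic injectivity is guaranteed by $2k+1$ measurements (Whitney, 1936; Sauer, Yorke and Casdagli, 1991), and almost sure injectivity by $k+1$ (Schroer et al., 1998; Barański, Gutman and Śpiewak, 2020). We borrow the method of random polynomial perturbations from this literature. However, at noise level $\delta$, its bound on the mass of confusable points is roughly $\delta^{m-k}$ (Barański, Gutman and Śpiewak, 2022). For $m=k+1$, pointwise inversion therefore yields a squared error bound of about $\delta$. Reaching $\delta^2$ requires a different method.

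### 1.4 Article structure

Section 2 gives the models, the method and the upper bounds. Section 3 gives the lower bounds, and Section 4 concludes. All proofs are in the Supplement Material.

## 2 Methodology for dissimilar nonparametric models

### 2.1 Models

We observe
$$
\begin{aligned}
\text{(P}_j\text{-model)}\quad &Y^P_{ij}=r^P_j(X^P_{ij})+\varepsilon^P_{ij}, && i\le n^P,\ j\le m,\\
\text{(Q-model)}\quad &Y^Q_i=r^Q(X^Q_i)+\varepsilon^Q_i, && i\le n^Q .
\end{aligned}
$$
Let $\mathbb B_r$ be the closed ball of radius $r$ about the origin of $\mathbb R^k$, where $1\le k\le d$. Hölder smoothness of integer order means that the derivatives of the preceding order are Lipschitz.

- **C1.** The errors are standard normal, all errors and covariates are independent, and $n^P\ge n^Q\ge3$. The source covariates have a common density $\varphi$ on $[0,1]^d$, and the target covariates have density $\varphi^Q$. Both densities lie between $1/L$ and $L$.
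- **C2.** We have $(r_1^P,\dots,r_m^P)=F\circ h$ and $r^Q=f\circ h$. The map $h$ belongs to the class $\mathcal H$ of maps $[0,1]^d\to\mathbb B_1$ with $\alpha$-Hölder norm at most $L$, where $\alpha>0$. The link $f:\mathbb B_2\to\mathbb R$ has $\beta$-Hölder norm at most $L$, where $\beta\ge1$. The link $F:\mathbb B_2\to\mathbb R^m$ is $C^\infty$, and its derivatives up to order $\gamma$ are bounded by $L$.

Here $\gamma=\lceil2\alpha+A(2\beta+k)\rceil$, with $A=(4\alpha+d)/\alpha$ if $\alpha\le1$ and $A=(4\alpha+d)/(\alpha-1)$ otherwise. We have not tried to minimize $\gamma$. The functions $F,f,h,\varphi,\varphi^Q$ are all unknown.

To define general position, let $m\in\{k,k+1\}$. If $m>k+1$, we retain only the first $k+1$ sources. Put $\sigma(u)=\min_{|\nu|=1}|DF(u)\nu|$ and
$$
E(t,x,\zeta)=\{u\in\mathbb B_1:\ \exists u'\in\mathbb B_2,\ |u-u'|\ge t,\ \sigma(u')\le x,\ |F(u)-F(u')|\le\zeta\}.
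$$
Write $\lambda(x)=\log^4(3/x)$. For a probability measure $\mu$ on $\mathbb B_1$, let $B(F,\mu)$ be the smallest $B\in[1,\infty]$ such that
$$
\mu\{\sigma\le x\}\le Bx^{m-k+1}\lambda(x)\qquad(x\le1)\tag{2.1}
$$
and, if $m=k+1$,
$$
\mu(E(t,x,\zeta))\le B\Big(\frac{\zeta x^2}{t^2}+\frac{\zeta^2x}{t^3}\Big)\lambda(\zeta)\qquad(\zeta\le\min(x,t,1)).\tag{2.2}
$$
In these inequalities $t,x,\zeta$ range over integer powers of two. Let $\mu_h$ be the image of Lebesgue measure under $h$.

- **C3.** If $m\ge k$, then $B(F,\mu_h)\le B$.

This condition holds for typical links.

**Proposition 2.1.** *Let $m\ge k$ and let $G:\mathbb B_2\to\mathbb R^m$ be smooth. Let $\Theta$ be a polynomial map of degree at most two whose coefficients are independent and uniform on $[-1,1]$. Then, for every $\mu$,*
$$\mathbb E\,B(G+\Theta,\mu)\le C,$$
*where $C$ depends only on $k$ and the $C^2$ norm of $G$.*

In particular, $B(G+\Theta,\mu)<\infty$ for Lebesgue almost every $\Theta$. This is what we mean by "almost every choice of links".

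**Remark 2.1.** Let $\mu_0$ be uniform on $\mathbb B_1$. If $\mu_h\le K\mu_0$, then $B(F,\mu_h)\le KB(F,\mu_0)$. Thus almost every $F$ satisfies C3 simultaneously for all features whose law has density bounded by a given constant.

### 2.2 The method

We approximate $h$ by piecewise polynomials with accuracies $t=\frac12,\frac14,\dots$, down to $\delta$. On each cube, the source data propose the next approximation by one of three rules.

1. *Inversion* solves local moment equations where $DF$ is well conditioned.
2. *Verification*, used for $m>k$, rejects a wrong branch of $F^{-1}$ by a quadratic test on the residuals.
3. *Continuation*, used for $m=k$ and $\alpha>1$, carries a branch from one cube to its neighbours.

For $t<a$ the proposal is always followed. For $t\ge a$ the other refinements keep a small weight, so that the target data can overrule it. Combined with finite nets for the links, this produces a countable list of bounded candidates $r$ with weights $w(r)$ summing to one. The weights depend only on the source data. The estimator is
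$$
\widehat r^Q=\arg\min_r\Big\{\frac14\sum_{i=1}^{n^Q}\big(Y^Q_i-r(X_i^Q)\big)^2+\log\frac1{w(r)}\Big\}.\tag{2.3}
$$
Sections S.2 and S.3 give the full construction. It uses only $\alpha,\beta,d,k,m,L$ and the data.

**Theorem 2.2.** *Under C1–C3 there is a constant $C=C(\alpha,\beta,d,k,L)$ such that*

*(i) for $m>k$,* $\quad\mathbb E\|\widehat r^Q-r^Q\|_2^2\le CB(\epsilon^2+\delta^2)$;

*(ii) for $m=k$,* $\quad\mathbb E\|\widehat r^Q-r^Q\|_2^2\le CB(\epsilon^2+\delta^2+\Delta)(\log n^Q)^C$;

*(iii) for $m<k$,* $\quad\mathbb E\|\widehat r^Q-r^Q\|_2^2\le C(\epsilon^2+a^2)$.

The bound in (i) is linear in $B$, and the estimator does not use $B$. Hence Proposition 2.1 removes C3 when the links are random.

**Corollary 2.3.** *Assume C1 and $m>k$. Let $F=G+\Theta$ as in Proposition 2.1, with $L$ so large that all these links satisfy C2. Then, for every $h\in\mathcal H$,*
$$\mathbb E_\Theta\sup_f\mathbb E\|\widehat r^Q-r^Q\|_2^2\le C(\epsilon^2+\delta^2),$$
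*where the supremum is over the target links allowed by C2.*

**Remark 2.2.** The reason that one extra source suffices is that testing is easier than estimation. The sources can be estimated only to accuracy $\delta$. A departure from a well-conditioned branch of the surface $F(\mathbb B_1)$ can be detected at the smaller size $\tau^2$. The remaining ambiguity costs about $a^2\tau^2$, which is always polynomially smaller than $\delta^2+1/n^Q$.

## 3 Optimality

We say that $F:\mathbb B_2\to\mathbb R^k$ *has a fold* if, near some interior point of $\mathbb B_1$, smooth changes of coordinates in the domain and range turn it into $(v_1^2,v_2,\dots,v_k)$. For $k=1$, any nondegenerate critical point is a fold.

Let $\mathcal R(F)$ be the minimax value of $\mathbb E\|\widehat r-r^Q\|_2^2$ over C1–C3, with $F$ fixed and known to the estimator.

**Theorem 3.1.** *Let $F$ be $C^\infty$. If $m\ge k$, suppose that $B(F,\mu_0)<\infty$. If $m=k$, suppose also that $F$ has a fold. For all sufficiently large $L$ and $B$, depending on $F$, there are $c,C>0$ independent of the sample sizes such that*

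*(i) for $m>k$,* $\quad\mathcal R(F)\ge c(\epsilon^2+\delta^2)$;

*(ii) for $m=k$,* $\quad\mathcal R(F)\ge c\{\epsilon^2+\delta^2+\Delta(\log n^Q)^{-C}\}$;

*(iii) for $m<k$,* $\quad\mathcal R(F)\ge c(\epsilon^2+a^2)$.

**Corollary 3.2.** *In case (ii), let $d\ge2\alpha(1+k/\beta)$ and choose $n^P$ so that $\delta\asymp\epsilon$. Then $\mathcal R(F)$ exceeds the oracle rate by a positive power of $n^Q$. Hence $k+1$ cannot be replaced by $k$ in Theorem 2.2(i), whatever the smoothness.*

**Remark 3.1.** Take $k=1$, $\alpha=\beta=1$, $d=10$ and sufficiently large source samples. The rate is $(n^Q)^{-1/6}$ with no source. It is $(n^Q)^{-1/4}$, up to logarithms, with one folded source, and $(n^Q)^{-2/3}$ with two sources in general position.

**Remark 3.2.** For $\alpha\le1$, a feature can touch a fold and turn back without spending much volume near it. The sources cannot distinguish this from a crossing, so $a^3$ remains as $n^P\to\infty$. For $\alpha>1$, such ambiguity requires a nearly flat region, and C3 limits the size of these regions. Then $\Delta\to0$ as $n^P\to\infty$, although more slowly than $\delta^2$.

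## 4 Conclusions and future works

In this model, dissimilar sources transfer the shared features. With $k+1$ sources in general position, neither ignorance of the links nor their failure to be invertible affects the rate. With $k$ sources and a fold, the target sample must also resolve a choice of branches, at cost $\Delta$ up to logarithms.

We have not determined the logarithmic factors for $m=k$. Efficient computation, adaptation to $(\alpha,\beta,k)$, rough source links and unequal source designs are also left open.

# Supplement Material

Constants $c,C$ may change from line to line. We write $|S|$ for Lebesgue measure and $\|\cdot\|_I$ for the supremum norm on $I$. By adjusting constants, we may assume that $n^Q$ is large.

## S.1 General position

*Proof of Proposition 2.1.* Fix $u\in\mathbb B_1$ and write each component of $\Theta(v)$ as a constant plus $b^T(v-u)+(v-u)^TH(v-u)$, with $H$ symmetric. The pairs $(b,H)$ are independent across components and have bounded densities with bounded supports. The map $F=G+\Theta$ has bounded $C^2$ norm.

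If $\sigma(u)\le x$, then $|DF(u)\nu|\le Cx$ at one of the $Cx^{1-k}$ points of an $x$-net of the unit sphere. Each such event has probability at most $Cx^m$. Hence $\mathbb P(\sigma(u)\le x)\le Cx^{m-k+1}$.

Now let $m=k+1$. First consider witnesses $u'=u+r\omega$ for $u\in E(t,x,\zeta)$ with $r\in[t,2t]$ and $|\omega|=1$. Put $w=\zeta/t$. For some unit vector $\nu$,
$$
|F(u+r\omega)-F(u)|/r\le w,\qquad |DF(u+r\omega)\nu|\le x.\tag{S.1}
$$
Suppose that $x\le t$. Discretize the feasible $r,\omega,\nu$ with meshes $\min(w,x)$, $w$ and $x$, respectively. Since $tw\le x$, (S.1) holds at a net point with $Cw$ and $Cx$ on the right.

For each component, the random parts of (S.1) are the linear forms
$$
l_1=b^T\omega+r\omega^TH\omega,\qquad l_2=b^T\nu+2r\omega^TH\nu .
$$
Let $\theta$ be the sine of the angle between $\nu$ and $\omega$. For every real $s$ we have $\|l_2-sl_1\|\ge|\nu-s\omega|\ge\theta$. If $|\nu-s\omega|\le1/4$, evaluation at $(0,\omega\omega^T)$ also gives $\|l_2-sl_1\|\ge r/4$. Thus $l_1,l_2$ span an area of at least $c(\theta+t)$. The event at a net point therefore has probability at most $C\{wx/(\theta+t)\}^{k+1}$.

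The sum of $(\theta+t)^{-k-1}$ over the net for $\nu$ is at most $Cx^{1-k}t^{-2}$. The total probability is at most
$$
C\frac{t}{\min(w,x)}\,w^{1-k}(wx)^{k+1}x^{1-k}t^{-2}\le C\Big(\frac{\zeta x^2}{t^2}+\frac{\zeta^2x}{t^3}\Big).
$$
If $x>t$, the first inequality in (S.1) alone gives the bound $C(1+t/w)w^2$, which is no larger up to a constant. Summing over the shells $t,2t,4t,\dots$ bounds $\mathbb P(u\in E(t,x,\zeta))$ by the same expression.

Integrate over $\mu$, and bound the supremum defining $B$ by one plus the sum of the ratios. Only $x,t\le C$ matter. For $\zeta=2^{-j}$ there are at most $C(j+1)^2$ such pairs, while $\lambda(\zeta)\asymp(j+1)^4$. The expected sums for (2.1) and (2.2) therefore converge. $\square$

## S.2 Construction of the weights

In Sections S.2 and S.3, $m\in\{k,k+1\}$. We use only $n=\min(n^P,\lceil(n^Q)^A\rceil)$ observations per source and define $\delta,\tau,\Delta$ with $n$ in place of $n^P$. This changes the claimed rates by at most $C/n^Q\le C\epsilon^2$. Put $\ell=\log n\asymp\log n^Q$, and write $U\lessapprox V$ for $U\le C\ell^CV$. Note that
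$$
n\delta^{2+d/\alpha}=n\tau^{4+d/\alpha}=n^Qa^{2+d/\alpha}=1,\qquad \delta\le\tau\le n^{-c}\sqrt\delta .
$$

**Nets for the links.** Give uniform weights to an $\epsilon$-net of the target links and a $\delta^2$-net of the source links, in supremum norm. A ball of $s$-Hölder functions of $k$ variables has entropy at most $Cy^{-k/s}$ at radius $y$. By the choice of $\gamma$, both nets have logarithmic cardinality at most $Cn^Q\epsilon^2$.

The construction below is run for every source link in the net. We analyze it only for the element nearest the true link, which we now call $F$. With $g=(r_1^P,\dots,r_m^P)$ we have
$$\|g-F\circ h\|_\infty\le\delta^2.$$
Since second derivatives are bounded, $DF$ differs from the true derivative by at most $C\delta$. Hence (2.1) and (2.2) hold for this $F$, with constant $CB$, for all real $x\ge\delta$ in their ranges and $\delta^2\le\zeta\le c\min(x,t,1)$.

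**Polynomials.** Fix a small constant $\kappa>0$. The constants $c_0,C_0,c_1,C_2$ below do not depend on $\kappa$.

For $0<t\le1$, a *$t$-cube* is a dyadic cube whose side is the largest dyadic $\eta$ with $C_L\eta^\alpha\le\kappa t$. Here $C_L\ge1$ is chosen so that every $h'\in\mathcal H$ is within $\kappa t$ of its Taylor polynomial $T_Ih'$, of degree less than $\alpha$, on each $t$-cube $I$. Thus $|I|\asymp t^{d/\alpha}$.

Let $\mathcal P_t(I)$ be a maximal $\kappa t$-separated subset of $\{T_Ih':h'\in\mathcal H\}$ for $\|\cdot\|_I$. Every $h'\in\mathcal H$ is within $2\kappa t$ of an element. The elements have bounded coefficients and number at most $Ct^{-C}$. Any ball of radius $3t$ contains at most $C$ of them.

**Paths.** Start from the zero polynomial at level $1$. At each dyadic level $t\in[\delta,1/2]$, a $t$-cube $I$ inherits the polynomial $q$ of the $2t$-cube containing it. It replaces $q$ by an element of the nonempty set
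$$\mathcal N=\{p\in\mathcal P_t(I):\|p-q\|_I\le3t\}.$$
A *rule* specifies a proposal $\widehat p(q)\in\mathcal N$, computed from the sources, and a number $\pi(q)\in(0,1/2]$. For $t<a$, the path follows $\widehat p(q)$. For $t\ge a$, it follows $\widehat p(q)$ with probability $1-\pi(q)$ and otherwise chooses uniformly from $\mathcal N$.

The candidates in (2.3) are the compositions of a net target link with the last piecewise polynomial of a path. The weight of a candidate is the product of the probabilities of all its choices. Rule 3 uses one additional choice, a list of seeds. Let $K_0$ be the negative logarithm of the weight of the list used in the analysis, with $K_0=0$ for the other rules. Unspecified choices are made in a fixed way.

Call an inherited polynomial $q$ *accurate* if it is within $2t$ of $h$ on its $2t$-cube. There are at most $C$ accurate polynomials for each $(t,I)$. The rule *fails* at $(t,I)$ if $\|\widehat p(q)-h\|_I>t$ for some accurate $q$. For each of our rules there are nonrandom $\pi_I\in(0,1]$ with $\pi(q)\asymp\pi_I$ for all accurate $q$. Put
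$$
\Pi_t=\sum_{t\text{-cubes }I}|I|\,\{\pi_I+\mathbb P(\text{failure at }(t,I))\}\log(3/\pi_I),\qquad 
\omega_t=\min\big(t^2,\,t^{-d/\alpha}/n^Q\big).
$$
Note that $\omega_t\le\min(t,a)^2$.

**Lemma S.1.** $\ \mathbb E\|\widehat r^Q-r^Q\|_2^2\le C\{\epsilon^2+\delta^2+K_0/n^Q+\sum_t\omega_t\Pi_t\}$.

*Proof.* We first use the minimum complexity argument, which goes back to Barron and Cover (1991). Condition on the sources. Let $\Lambda_r$ be the target likelihood ratio of $r$ to $r^Q$, and put $A_r=\mathbb E\exp\{-(r-r^Q)^2(X^Q)/8\}$. Then
$$\mathbb E\sum_rw(r)\Lambda_r^{1/2}A_r^{-n^Q}=1,$$
and $\widehat r^Q$ maximizes $w(r)\Lambda_r^{1/2}$. Boundedness gives $-\log A_r\ge c\|r-r^Q\|_2^2$. By Jensen's inequality, the conditional risk is at most
$$
C\inf_r\{\|r-r^Q\|_2^2+\log(1/w(r))/n^Q\}.\tag{S.2}
$$

Take the nearest links in the nets and the following path. At levels $t\ge a$, follow the proposal if it is within $t$ of $h$. Otherwise take an element of $\mathcal N$ within $2\kappa t$ of $h$. A cube contributes at most $C\{\pi_I+\mathbf 1_{\rm failure}\log(3/\pi_I)\}$ to $\log(1/w)$, and $1/n^Q\asymp\omega_t|I|$ at these levels.

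At levels $t<a$, consider the cubes containing a point $z$. If none fails, the final error at $z$ is at most $2\delta$. If the first failure occurs at level $t$, the final error is at most $2t+3t(1+\frac12+\cdots)=8t$. Since $f$ is Lipschitz, taking expectations in (S.2) proves the lemma. $\square$

**Source statistics.** For $\psi\in L_2([0,1]^d;\mathbb R^m)$, a function $v$ bounded by $C$, and a block of $n'$ observations per source, put
$$
Z(\psi,v)=\frac1{n'}\sum_{j,i}\psi_j(X^P_{ij})\{Y^P_{ij}-v_j(X^P_{ij})\}.
$$
Its mean is $\int\psi^T(g-v)\varphi$, and its variance is at most $C\|\psi\|_2^2/n'$. The *median estimate* is the median over $C\ell$ disjoint blocks. By Chebyshev's and Hoeffding's inequalities, any prescribed $n^C$ median estimates all have errors at most $C\|\psi\|_2\sqrt{\ell/n}$, with probability at least $1-n^{-2}$.

We also use the Remez inequality (Brudnyi and Ganzburg, 1973). If $P$ is a polynomial of degree at most $j$, $S\subset I$ and $|S|\ge\theta|I|$, then
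$$\|P\|_I\le(4d/\theta)^j\sup_S|P|.$$
Applying it to a sublevel set of $|P|$ gives $|I|^{-1}\int_S|P|^2\ge c\theta^{2j+1}\|P\|_I^2$.

Let $\mathbf e_I$ be the vector of monomials of degree less than $\alpha$ in the normalized coordinates of $I$. Let $D^+$ denote the Moore–Penrose inverse of $D$.

**Lemma S.2.** *There are $c_0,C_0>0$ with the following property. Let $I$ be a $t$-cube and $S\subset I$ with $|S|\ge\theta|I|$. Let $p,q$ be polynomials of degree less than $\alpha$ mapping $I$ into $\mathbb B_2$. Suppose that $\sigma(q)\ge x$ and $|h-q|,|p-q|\le c_0x$ on $S$. Put*
$$M(p)=|I|^{-1}\int_S\mathbf e_I\otimes DF(q)^+\{g-F(p)\}\,\varphi .$$
*Then*
$$|M(p)|\le C_0(\|h-p\|_I+\delta^2/x),\qquad\|h-p\|_I\le C_0\theta^{-C_0}(|M(p)|+\kappa t+\delta^2/x).$$
*Each coordinate of $M(p)$ is the mean of a statistic $Z$ with $\|\psi\|_2\le C/(x|I|^{1/2})$.*

*Proof.* On $S$ we have $\|DF(q)^+\|\le1/x$ and
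$$DF(q)^+\{F(h)-F(p)\}=(\mathrm{Id}+H)(h-p),\qquad\|H\|\le Cc_0\le1/2.$$
This gives the first and last assertions. Let $P=T_Ih-p$ and pair $M(p)$ with the coefficient vector of $P$. We obtain
$$
C|M(p)|\,\|P\|_I\ge c|I|^{-1}\int_S|P|^2-C\|P\|_I(\kappa t+\delta^2/x).
$$
The Remez inequality completes the proof. $\square$

## S.3 The three rules

### Rule 1: inversion

Let $s_I(q)$ be the largest median of $\sigma\circ q$ on $I$, and let $S=\{z\in I:\sigma(q(z))\ge s_I(q)\}$. If $s_I(q)\ge t/\kappa$, estimate $M(p)$ by $Z$ on the whole sample. Let $\widehat p$ minimize the norm of this estimate over $\mathcal N$. Otherwise $\widehat p$ is arbitrary. Put
$$
w_t=(\delta/t)^{1+d/(2\alpha)},\qquad v_t=w_t+t,\qquad\pi(q)=\frac12\Big(\frac{v_t}{v_t+s_I(q)}\Big)^2 .
$$

**Lemma S.3.** *Rule 1 satisfies $\Pi_t\le CBv_t^{m-k+1}\log^6(6/v_t)$.*

*Proof.* Let $q$ be accurate with $s_I(q)\ge t/\kappa$. For small $\kappa$, Lemma S.2 applies with $\theta=1/2$ and $x=s_I(q)$, and $\delta^2/x\le\kappa t$. Some element of $\mathcal N$ is within $2\kappa t$ of $h$. If all estimation errors are at most $\kappa t$, it follows that
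$$\|\widehat p-h\|_I\le C_02^{C_0}(3C_0+4)\kappa t\le t.\tag{S.3}$$
By Chebyshev's inequality, the opposite event has probability at most $Cw_t^2/s_I(q)^2$. Thus the failure probability for $q$ is at most $C\pi(q)$. This is also true, trivially, when $s_I(q)<t/\kappa$.

Since $|s_I(q)-s_I(h)|\le Ct$, we may take $\pi_I=\{v_t/(v_t+s_I(h))\}^2$. The cubes with $s_I(h)<x$ have total volume at most $2\mu_h\{\sigma\le x\}$. Apply (2.1) and sum over $x=2^jv_t$. $\square$

### Rule 2: verification

Let $m=k+1$ and split each source sample in half. We construct a confidence set for $h$.

*A uniform estimate.* On each $\delta$-cube $I$, use the first half to form median estimates of $|I|^{-1}\int_I\mathbf e_I\otimes(g-p)\varphi$. Minimize their norm over a $\delta$-net of $\mathbb R^m$-valued polynomials $p$ with bounded coefficients and degree less than $\alpha$. Call the result $\widehat g$. The function $g$ has bounded $\alpha$-Hölder norm. The proof of Lemma S.2, with the identity link, therefore gives $\|\widehat g-g\|_\infty\le\delta\ell$ with probability at least $1-n^{-2}$.

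*Pilots.* Consider each triple $(x,I,q)$, where $x\in[\tau,1]$ is dyadic, $I$ is an $x$-cube and $q\in\mathcal P_x(I)$. There are at most $n^C$ triples. Call a triple *true* if $\|h-q\|_I\le2\kappa x$.

Let $S_0=\{z\in I:\sigma(q(z))\ge x/2\}$. Retain the $\tau$-cubes $J\subset I$ with $|S_0\cap J|\ge\ell^{-2}|J|$, and let $S$ be the part of $S_0$ in these cubes. Then $|S_0\setminus S|\le\ell^{-2}|I|$.

On a retained cube $J$, form median estimates of $M(p)$ from the first half, using the set $S_0\cap J$. Let $\widetilde h$ minimize their norm over the $p\in\mathcal P_\tau(J)$ with $\|p-q\|_J\le4\kappa x$. With probability at least $1-n^{-2}$, all estimation errors are at most $C\sqrt\ell\,\tau^2/x\le C\sqrt\ell\,\tau$. Lemma S.2 then gives, for every true triple,
$$|\widetilde h-h|\le\tau_1:=\tau\ell^{2C_0+1}\quad\text{on }S.\tag{S.4}$$

*Tests.* Condition on the first half. For each triple, define the functions
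$$
D=DF(\widetilde h),\qquad W=(DD^T+\tau_1^2\,\mathrm{Id})^{-1/2},\qquad R=\mathbf 1_SW\{g-F(\widetilde h)\}.
$$
We have $\|WD\|\le1$ and $\|W\|\le1/\tau_1$. The matrix $W$, a damping of Levenberg–Marquardt type, magnifies residuals normal to the surface $F(\mathbb B_2)$.

Put $y=\tau^2/x\le\tau$. Let $V$ be the space of functions $\mathbf 1_SWP$, where $P$ is an $\mathbb R^m$-valued polynomial of degree at most $2\alpha$ on each $y$-cube in $I$. Then
$$\sqrt{\dim V}\le C(x/\tau)^{d/\alpha}\le C|I|n\tau^4.$$
Let $U$ be the norm of the $L_2$ projection of $\varphi R$ onto $V$. We estimate $U^2$ by a quadratic statistic, as in goodness-of-fit testing (Ingster and Suslina, 2003).

Take an orthonormal basis $(\psi_i)$ of $V$ and divide the second half into $C\ell$ blocks. On each block, the vector $(Z(W\psi_i,F(\widetilde h)))_i$ has a mean of norm $U$ and covariance at most $\varsigma\,\mathrm{Id}$, where $\varsigma=C\ell/(n\tau_1^2)$. The inner product of two independent copies has mean $U^2$ and variance at most $2\varsigma U^2+\varsigma^2\dim V$. Let $T$ be the median of these products over disjoint pairs of blocks. With probability at least $1-n^{-2}$, every triple satisfies
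$$|T-U^2|\le U^2/2+C\varsigma\sqrt{\dim V}\le U^2/2+\tau_1^2|I|.\tag{S.5}$$

Accept a triple if $T\le C_1\tau_1^2|I|$. For a true triple, (S.4) and Taylor's formula give $|R|\le C\tau_1$. Hence all true triples are accepted if $C_1$ is large.

Let $\mathcal C$ consist of the $h'\in\mathcal H$ with the following two properties:

- $\|F\circ h'-\widehat g\|_\infty\le2\delta\ell$;
- for every $(x,I)$ there is an accepted triple $(x,I,q)$ with $\|h'-q\|_I\le2\kappa x$.

On the intersection of the three events above, $h\in\mathcal C$.

*The rule.* Given $(t,I,q)$, choose $h'\in\mathcal C$ with $\|h'-q\|_I\le2t$, if there is one. Let $\widehat p\in\mathcal P_t(I)$ be within $2\kappa t$ of $h'$, and put $\pi=1/n$. The set $\mathcal C$ takes finitely many values, so these choices are measurable.

**Lemma S.4.** *For $t>t_*:=(\tau^2\delta)^{1/4}$, Rule 2 satisfies*
$$\Pi_t\lessapprox B\{\tau^2+\delta\tau/t+(\delta/t)^2\sqrt{\tau/t}\}.$$

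*Proof.* Note that $t/\tau\ge n^c$. Work on the three events above, and suppose that the rule fails at $(t,I)$. Then some $h'\in\mathcal C$ satisfies $t/2\le\|h'-h\|_I\le4t$. Apply the Remez inequality to $T_Ih'-T_Ih$. For small $\kappa$, it shows that $|h'-h|\ge c_1t$ on at least three quarters of $I$.

*Step 1: accepted residuals are small.* Put $x_*=\ell\sqrt{\tau_1t}$, so that $\tau\le x_*\le t/2$. For each dyadic $x\in[x_*,t]$ and each $x$-cube $I'\subset I$, take an accepted triple $(x,I',q)$ associated with $h'$. Its pilot satisfies $|\widetilde h-h'|\le6\kappa x$, and hence $|\widetilde h-h|\le5t$, on $S$.

On a $y$-cube $J$ meeting $S$, write
$$
g-F(\widetilde h)=\{g-F(h)\}+\{F(h)-F(T_Jh)\}+\{F(T_Jh)-F(\widetilde h)\}.
$$
The first term is at most $\delta^2$. The second is $D(h-T_Jh)+O(ty)$, with $|h-T_Jh|\le y$. The third has bounded derivatives up to order $\gamma\ge2\alpha$, so it is within $Cy^2$ of a polynomial of degree at most $2\alpha$. Therefore $R=R_0+R_1$, where $R_0\in V$ and
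$$|R_1|\le C\{y+(\delta^2+ty+y^2)/\tau_1\}\le C\tau t/x .$$

Since $\varphi\ge1/L$,
$$c\|R_0\|_2^2\le\langle\varphi R_0,R_0\rangle\le(U+C\|R_1\|_2)\|R_0\|_2.$$
Acceptance and (S.5) give $U\le C\tau_1|I'|^{1/2}$. Thus $\|R\|_2\le C\tau_1(t/x)|I'|^{1/2}$. Outside a fraction $\ell^{-2}$ of $I'$, we conclude that
$$|R|\le\rho_x:=C\ell\tau_1t/x\le Cx/\ell\le\kappa x .\tag{S.6}$$

Discard these exceptional sets and the sets $S_0\setminus S$, for all $x$ and $I'$. There are $O(\ell)$ values of $x$, so this removes at most a quarter of $I$. At least half of $I$ consists of remaining points $z$ with $|h'(z)-h(z)|\ge c_1t$.

*Step 2: each such point gives a near self-intersection.* If $\sigma(h'(z))<2x_*$, the first property of $\mathcal C$ gives
$$h(z)\in E(c_1t,\,2x_*,\,4\delta\ell).\tag{S.7}$$

Otherwise let $x$ be the largest dyadic number not exceeding $\min(\sigma(h'(z)),t)$. Then $x\ge x_*$. For the triple at level $x$ containing $z$, we have $\sigma(q(z))\ge x/2$ when $\kappa$ is small. Hence $z\in S$. At $z$,
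$$g-F(\widetilde h)=Db+\tau_1^2WR,\qquad b=D^TWR,\qquad|b|\le\rho_x.$$
Put $u'=\widetilde h(z)+b$. By (S.6) and Taylor's formula,
$$
|F(u')-F(h(z))|\le C\rho_x^2,\qquad|u'-h'(z)|\le7\kappa x,\qquad c_1t/2\le|u'-h(z)|\le5t.
$$
Moreover $\sigma(u')\le Cx$. If $x<t$, this follows from $\sigma(h'(z))<2x$. If $x=t$, it follows from $|DF(u')(h(z)-u')|\le C\rho_x^2+Ct^2\le Ct^2$. Consequently
$$h(z)\in E(c_1t/2,\,Cx,\,C\rho_x^2).\tag{S.8}$$

*Step 3: counting.* The sets in (S.7) and (S.8) do not depend on $I$ or $h'$. The failing cubes therefore have total volume at most twice the sum of their $\mu_h$-measures. By (2.2), the set in (S.7) has measure
$$\lessapprox B(\delta\tau/t+\delta^2\sqrt{\tau t}/t^3).$$
Since $\rho_x^2\le xt$, each of the $O(\ell)$ sets in (S.8) has measure $\lessapprox B\rho_x^2x^2/t^2\lessapprox B\tau^2$. Finally, $\pi$ and the probability of the exceptional event are at most $C/n\le C\tau^2$. $\square$

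### Rule 3: continuation

Let $m=k$, $\alpha>1$ and $\tau\ell^2\le a$. Put $\rho=\tau\ell$. Two $\rho$-cubes are neighbours if they share a face.

A *seed* is a $\rho$-cube $J$ together with an element of $\mathcal P_\rho(J)$. A seed list has length $j$ with probability $2^{-j-1}$, and its entries are uniform. A list of length $j$ thus has $K_0\le C(j+1)\ell$.

By equivalence of norms on polynomials, a polynomial of degree less than $\alpha$ that is within $\rho$ of $h$ on one $\rho$-cube is within $C_2\rho$ of $h$ on its neighbours. Fix a large constant $K$. Mark the seed cubes as visited, and repeat the following step as long as possible.

Take a visited cube with polynomial $q$ and an unvisited neighbour $J$ with $s_J(q)\ge K\rho/2$. Form median estimates of $M(p)$ on $S=\{z\in J:\sigma(q(z))\ge s_J(q)\}$. Assign to $J$ the minimizer of their norm over the $p\in\mathcal P_\rho(J)$ with $\|p-q\|_J\le(C_2+1)\rho$, and mark $J$ as visited.

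This defines a piecewise polynomial $\bar h$ on the visited cubes. For $t\ge\rho/\kappa$, the rule proposes any $p\in\mathcal N$ with $|p-\bar h|\le3\kappa t$ on the visited part of $I$. Put $\pi=1/n$.

**Lemma S.5.** *Let $v=a^{1/\alpha}\tau^{1-1/\alpha}$. There is a nonrandom seed list for which*
$$K_0/n^Q\lessapprox1/n^Q+Ba^2v,\qquad\Pi_t\lessapprox Bv\quad(t\ge\rho/\kappa).$$

*Proof.* Call a $\rho$-cube $J$ *singular* if $s_J(h)<K\rho$. By (2.1), the number $N_s$ of singular cubes satisfies $N_s\lessapprox B\rho^{1-d/\alpha}$.

In a $d$-dimensional cubic grid, a set of $j$ vertices containing at most half the grid has at least $cj^{1-1/d}$ boundary edges (Bollobás and Leader, 1991). Let $j_1,j_2,\dots$ be the sizes of the connected components of nonsingular cubes, omitting a largest one. All their boundary edges lead to singular cubes, so
$$\sum_ij_i^{1-1/d}\le CN_s.$$

Put $j_*=(a/\rho)^{d/\alpha}$. Place a seed within $\rho$ of $h$ in the largest component and in every component of size at least $j_*$. The number of seeds is at most
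$$1+CN_sj_*^{1/d-1}\lessapprox1+Bva^{-d/\alpha},$$
which gives the bound on $K_0$. The singular cubes and the unseeded components have total volume at most $C\rho^{d/\alpha}N_sj_*^{1/d}\lessapprox Bv$.

With probability at least $1-n^{-2}$, all the median estimates have errors at most $C\sqrt\ell\,\tau^2/\rho\le\kappa\rho$. For large $K$, Lemma S.2 applies at every step. The calculation in (S.3) shows by induction that $|\bar h-h|\le\rho$ on all visited cubes. Since $|s_J(q)-s_J(h)|\le C\rho$, every nonsingular neighbour of a visited cube is eventually visited. Thus all seeded components are visited.

For accurate $q$, an element of $\mathcal N$ within $2\kappa t$ of $h$ satisfies the requirement of the rule. Any proposal is therefore within $5\kappa t$ of $T_Ih$ on the visited part of $I$. If that part is at least half of $I$, the Remez inequality excludes failure. The other cubes have total volume $\lessapprox Bv$, and $1/n\le v$. $\square$

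## S.4 Proof of Theorem 2.2

*(i)* Use Rule 1 for $t\le t_*$ and Rule 2 for $t>t_*$. We have $t^2w_t^2=\delta^2(\delta/t)^{d/\alpha}$ and $t_*^4\le n^{-c}\delta^2$. By Lemma S.3,
$$
\sum_{t\le t_*}\omega_t\Pi_t\le CB\Big\{\sum_{t\ge\delta}\delta^2(\delta/t)^{d/\alpha}\log^6(6t/\delta)+t_*^4\ell^6\Big\}\le CB\delta^2 .
$$
By Lemma S.4 and $\omega_t\le\min(t,a)^2$,
$$\sum_{t>t_*}\omega_t\Pi_t\lessapprox B\{(a\tau)^2+a\tau\delta+n^{-c}\delta^2\}.$$
Put $s=2\alpha/(2\alpha+d)$ and $b=\max(\delta,(n^Q)^{-1/2})\le n^{-c}$. Then
$$
a\tau=\big((n^Q)^{-1/2}\big)^{s}\,\delta^{1/(1+s)}\le b^{1+s^2/(1+s)} .
$$
The extra power of $b$ absorbs all logarithms. The second sum is therefore at most $CBb^2\le CB(\delta^2+\epsilon^2)$. Lemma S.1 gives (i).

*(ii)* Suppose first that $\alpha\le1$ or $\tau\ell^2>a$. Use Rule 1 at every level, so that $\Pi_t\lessapprox B(w_t+t)$. The functions $\omega_tw_t$ and $\omega_tt$ are powers of $t$ on $[\delta,a]$ and on $[a,1]$. Evaluating at the endpoints gives
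$$\omega_tw_t\le\delta^2+a^2\sqrt{n^Q/n},\qquad\omega_tt\le a^3+1/n^Q.$$
In this case $a^3\lessapprox\Delta$, so Lemma S.1 proves the claim.

Otherwise use Rule 3 for $t\ge\rho/\kappa$ and Rule 1 below that level. Since $w_\tau=\tau$, the Rule 1 levels contribute $\lessapprox B(\delta^2+\tau^3)$. By Lemma S.5, the seeds and the other levels contribute $\lessapprox1/n^Q+Ba^2v$. Finally, $\tau^3\le a^2v\le\Delta$.

*(iii)* Give uniform weights to the compositions of an $\epsilon$-net of target links with an $a$-net of $\mathcal H$. The logarithm of their number is at most $Cn^Q(\epsilon^2+a^2)$. Apply (S.2). $\square$

## S.5 Proofs of the lower bounds

*Proof of Theorem 3.1.* Take uniform designs. We use Assouad's lemma (Tsybakov, 2009, Section 2.7) in the following form. Suppose that each of $N$ binary parameters changes $r^Q$ only on its own cube, by a squared $L_2$ distance of at least $D$. If changing one parameter has Kullback–Leibler divergence at most one, then the minimax risk is at least $cND$.

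Let $\Gamma$ be a smooth chart mapping a sufficiently large fixed cube about $0\in\mathbb R^k$ into $\mathbb B_1$. We use features
$$h(z)=\Gamma(\phi(z),z_2,\dots,z_k),$$
where $\phi$ has bounded $\alpha$-Hölder norm. Except in Step 1, $f$ is a fixed smooth function with $f(\Gamma(v))=v_1$, so that $r^Q=\phi$. Condition C2 holds for large $L$. All cube sides below are dyadic.

*Step 1: the term $\epsilon^2$.* Take $\Gamma$ affine and $\phi=z_1$, and let $f$ vary. The sources carry no information on $f$, and C3 follows from Remark 2.1. The classical lower bound for $\beta$-Hölder regression in dimension $k$ is $c\epsilon^2$ (Stone, 1982).

*Step 2: the terms $\delta^2$ and $a^2$.* Partition $[0,1]^d$ into cubes $I$ of small side $\eta$ and centre $z_I$. Define the tents $\Lambda_I(z)=\eta^{\alpha-1}\operatorname{dist}_\infty(z,I^c)$. If $\alpha<1$, let $\psi_I=\Lambda_I$. If $\alpha\ge1$, let $\psi_I=\eta^\alpha\psi((z-z_I)/\eta)$, where $\psi\ge0$ is a nonzero smooth bump supported in $(-\frac12,\frac12)^d$ with $|\partial_1\psi|\le1/2$. Put
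$$\phi=z_1+\sum_I\theta_I\psi_I,\qquad\theta_I\in\{0,1\}.$$

For fixed $z_2,\dots,z_d$, the map $z_1\mapsto\phi$ sends Lebesgue measure to a bounded density. If $\alpha\ge1$, its slope is at least $1/2$. If $\alpha<1$, the pieces of slope one lie on two lines and contribute density at most two. The other pieces have absolute slope at least $\eta^{\alpha-1}/2$, and at most $C\eta^{\alpha-1}$ of them take a given value. Hence $\mu_h\le C\mu_0$, and C3 holds.

Changing one $\theta_I$ has divergence at most $Cn^P\eta^{2\alpha+d}$. Taking $\eta^\alpha$ to be a small multiple of $\delta$ gives the bound $c\delta^2$.

If $m<k$, apply the constant rank theorem near a point of the open unit ball where the rank of $DF$ is maximal. It gives a chart for which $F\circ\Gamma$ does not depend on $v_1$. The divergence is then at most $Cn^Q\eta^{2\alpha+d}$, which gives $ca^2$. This proves (i) and (iii).

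From now on $m=k$, and $\Gamma$ is a chart at the fold. The sources are then smooth functions of $(\phi^2,z_2,\dots,z_k)$, and $\sigma(h)\asymp|\phi|$. Thus C3 follows, for large $B$, from a bound
$$|\{|\phi|\le y\}|\le Cy\lambda(y)\qquad(0<y\le1).\tag{S.9}$$
Choose $\eta$ with $\eta^\alpha\asymp a$ and $n^Q\eta^{2\alpha+d}$ sufficiently small. Put
$$w=\sqrt{n^Q/n^P}=a(\tau/a)^{2+d/(2\alpha)}.$$
If $\tau\ge a$, the first term of $\Delta$ dominates. Otherwise the second does.

*Step 3: $\tau\ge a$.* Here $w\ge a$. If $w<\eta^d$, then $a^2w\le C/n^Q$ and Step 1 suffices. Otherwise take
$$\phi=z_1^d+\dots+z_d^d+\sum_{I\subset[0,w^{1/d}]^d}\theta_I\psi_I,\qquad\theta_I\in\{0,1\}.$$
Since $\phi\ge\sum_jz_j^d$, (S.9) holds. On the cubes in the sum we have $\phi\le Cw$. Changing one parameter therefore has divergence at most $C(n^Pw^2+n^Q)\eta^{2\alpha+d}\le1$. There are at least $cw\eta^{-d}$ parameters, so the risk is at least $ca^2w$.

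*Step 4: $\tau<a$ and $\alpha\le1$.* Let $b\asymp\eta^\alpha$ be a multiple of $\eta$, and take
$$\phi=(z_1-b)_++\sum_{I\subset\{z_1\le b\}}\theta_I\Lambda_I,\qquad\theta_I\in\{-1,1\}.$$
Then $|\{|\phi|\le y\}|\le y+Cby/\eta^\alpha\le Cy$. The function $\phi^2$ does not depend on the signs, so only the target data are informative. Assouad's lemma gives $cb\eta^{2\alpha}\ge ca^3$.

*Step 5: $\tau<a$ and $\alpha>1$.* We surround each bump by a wall of small random bumps, across which the sources cannot follow a sign. The argument is a form of information percolation (Polyanskiy and Wu, 2020; Abbe and Boix-Adserà, 2020).

We may assume $n^P\le(n^Q)^A$, since otherwise $\Delta\le C/n^Q$. Put $N=\lceil\log n^Q\rceil$. Choose a dyadic $\xi\asymp\tau^{1/\alpha}/N^2$, and set
$$\rho=\xi^\alpha,\qquad v=\rho\eta/(N\xi).$$
Then $N\xi=o(\eta)$ and $a^2v\ge c\Delta N^{-C}$. It suffices to prove the bound $ca^2v$. If $v<\eta^d$, this follows from Step 1. We therefore assume $v\ge\eta^d$, which forces $\alpha<d$.

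*The prior.* Let $b$ be a multiple of $\eta$ with $b^d\asymp v$. Divide $[0,b]^d$ into cubes $I$ of side $\eta$. The *core* of $I$ consists of its points at distance at least $N\xi$ from $\partial I$, and the rest is its *wall*.

Inside the core, let $d_1,\dots,d_{2d}$ be the distances to its faces, and put $\Psi_I=(\sum_id_i^{-1})^{-\alpha}$. Put $\Psi_I=0$ elsewhere. Then $\Psi_I\asymp(\min_id_i)^\alpha$, and its derivatives of order $j$ are $O((\min_id_i)^{\alpha-j})$. Hence any signed sum of the $\Psi_I$ has bounded $\alpha$-Hölder norm.

Let $\chi$ be smooth, supported in $(-1,1)^d$ and equal to one on $[-\frac12,\frac12]^d$. Define
$$
\Psi=\sum_j(z_j-b)_+^\alpha+\sum_I\theta_I\Psi_I,\qquad\phi=\Psi+\rho\sum_{p\in\xi\mathbb Z^d}s_p\,\chi\Big(\frac{z-p}{\xi}\Big).
$$
The $\theta_I$ are uniform signs and the $s_p$ are uniform on $[-1,1]$, all independent. Every such $\phi$ has bounded $\alpha$-Hölder norm.

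For $\rho\le y\le1$, the inequalities $1<\alpha<d$ give
$$|\{|\Psi|\le y\}|\le C(v/\eta)(N\xi+y^{1/\alpha})+Cy^{d/\alpha}\le Cy.$$
Also, $|\phi-\Psi|\le C\rho$, and each $\phi(z)$ has density at most $1/(2\rho)$. Treating $y\ge\rho$ and $y<\rho$ separately, we get $\mathbb E|\{|\phi|\le y\}|\le Cy$ for all $y$. Sum over dyadic $y$ with weights $1/(y\lambda(y))$ and apply Markov's inequality. For large $B$, condition C3 holds with prior probability at least $7/8$.

*The information on one sign.* Fix $I$ and give the statistician the following additional information:

- all the $|s_p|$ and all $\theta_{I'}$ with $I'\ne I$;
- the signs of $s_p$ for $p$ outside the interior of $I$;
- the products $\theta_I\operatorname{sign}(s_p)$ for $p$ in the core of $I$.

This determines $\phi^2$ outside the wall of $I$.

Condition also on the source covariates. Consider a lattice cell $J$ of side $\xi$ in the wall, containing $n_J$ source covariates. On $J$ we have $\phi^2\le C\rho^2$, and $\phi^2$ depends only on the relative signs at the vertices of $J$. The boundedly many possible laws of the source responses in $J$ are within total variation $C\rho^2\sqrt{n_J}$ of each other. They therefore share a component of mass $1-e_J$, where $e_J=\min(1,C\rho^2\sqrt{n_J})$.

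We may thus generate the responses by first declaring each wall cell *open* with probability $e_J$, independently of the other cells and of the signs. Closed cells use the common component. Reveal the open cells and the relative signs within each of them. The source responses then carry no further information.

Let $\mathcal A$ consist of the lattice points in the core and those joined to the core by a chain of open cells, with consecutive cells sharing a vertex. If $\mathcal A$ meets $\partial I$, there is a chain of $N$ distinct open cells. For $N$ distinct cells, the multinomial counts satisfy $\mathbb E\prod_Jn_J\le(mn^P\xi^d)^N$. Hence
$$
\mathbb P(\mathcal A\text{ meets }\partial I)\le\xi^{-d}\big(C\rho^2\sqrt{n^P\xi^d}\big)^N=\xi^{-d}\big\{C(\rho/\tau)^{2+d/(2\alpha)}\big\}^N\longrightarrow0,
$$
because $\xi^{-d}\le e^{CN}$ and $\rho/\tau\to0$.

If $\mathcal A$ does not meet $\partial I$, reverse $\theta_I$ and all the signs in $\mathcal A$. This involution preserves the prior and everything revealed. It changes $r^Q$ only on $I$, and by at most $C\eta^\alpha$. The two laws of the target sample therefore have divergence at most $Cn^Q\eta^{2\alpha+d}\le1/8$. By Pinsker's inequality, every guess of $\theta_I$ is wrong with probability at least $1/4$ when $n^Q$ is large.

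*Conclusion.* On the concentric cube of side $\eta/4$ in $I$, we have $\theta_I\phi\ge c\eta^\alpha$. Given an estimator, guess $\theta_I$ by the sign of its integral over this cube. Each wrong guess costs at least $c\eta^{2\alpha+d}$ in squared error.

The expected fraction of wrong guesses is at least $1/4$, and parameters violating C3 contribute at most $1/8$ to it. Some parameter satisfying C3 therefore has risk at least $cv\eta^{2\alpha}\ge ca^2v$. This proves (ii). $\square$

*Proof of Corollary 3.2.* The condition on $d$ is equivalent to $\epsilon\le a^2$. Put $\alpha'=\max(\alpha,1)$. Since $\min(a,\tau)\ge c\epsilon$,
$$\Delta\ge ca^{2+1/\alpha'}\epsilon^{1-1/\alpha'}\ge c\,\epsilon^2a^{-1/\alpha'}.$$
The oracle rate is of order $\epsilon^2$, so Theorem 3.1(ii) gives the result. $\square$
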